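# A Sharp Restricted Isometry Threshold for Sparse Linear Regression in the Local Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the design assumption in locally differentially private (LDP) sparse linear regression can be weakened. Zhu, Ding, Aggarwal, Xu and Wang estimate a $k$-sparse parameter in dimension $d$ with a number of users nearly linear in $d$. Their proof for isotropic covariates rests on a restricted isometry property with a small constant. We assume instead that the unknown covariance has condition number at most $\kappa$ on $tk$-sparse vectors, for an integer $t\ge2$. Without privacy, any finite $\kappa$ is enough. Under LDP there is a sharp threshold at
$$\kappa_t^*=2t+2\sqrt{t(t-1)}.$$
Above it, every fully interactive $\epsilon$-LDP protocol needs $\Omega(d^2/\epsilon^2)$ users for all $2\le k\le cd$, even with noiseless responses. Below it, a new sequentially interactive protocol reaches $\ell_2$-error $\alpha$ with $\tilde O((dk^2+dk/\alpha^2)/\epsilon^2)$ users. For $t=2$ the critical restricted isometry constant is $(7+4\sqrt2)/17\approx0.7445$. This lies strictly between the threshold $1/\sqrt2$ for $\ell_1$ minimization and the threshold $1$ for identifiability.

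## 1 Introduction

Regression models are often fitted to records that their owners do not want to disclose. Differential privacy [12] limits what an analysis reveals about any one record. In its central model, a trusted curator holds the data. In its local model [17], each user randomizes their own record and the server sees only the randomized messages.

The two models differ greatly for sparse linear regression, where the goal is to estimate a $k$-sparse vector $\theta^*\in\mathbb R^d$ from samples of $y=\langle x,\theta^*\rangle+\zeta$. With a curator, the sample size can be logarithmic in $d$ [4]. In the local model it must be at least linear in $d$ [24].

Zhu et al. [26] showed that interaction attains the linear dependence. Their version of LDP iterative hard thresholding has error $\tilde O(k\sqrt d/(\sqrt n\epsilon))$ for isotropic sub-Gaussian covariates. Isotropy enters the proof at one place, to obtain a restricted isometry property (RIP) of order $17k$ with constant $0.1$. Their extension to other covariances uses a warm start and bounds on all eigenvalues.

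Without privacy, much less is needed. Exhaustive search works whenever the covariance has a bounded condition number on $2k$-sparse vectors [22]. Small RIP constants are the price of particular fast algorithms. An LDP server may compute for as long as it likes, so one might expect that it need not pay this price.

We show that it must, and we find the exact constant. Let $\kappa$ bound the condition number of the covariance on $tk$-sparse vectors, and put
$$q=\sqrt{1-1/t},\qquad \kappa_t^*=\frac{2}{1-q}=2t+2\sqrt{t(t-1)}. \tag{1}$$
We make three contributions, which Table 1 in the Appendix compares with earlier bounds.

1. For $\kappa>\kappa_t^*$, we prove that constant accuracy requires $\Omega(d^2/\epsilon^2)$ users. The bound allows unlimited interaction and computation. The hard instances have bounded covariates and no noise.

2. For $\kappa<\kappa_t^*$, we give a protocol with $\tilde O((dk^2+dk/\alpha^2)/\epsilon^2)$ users and $O(\log(1/\alpha))$ rounds. It covers designs on which $\ell_1$ minimization fails even when the population distribution is known exactly.

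3. Together these give a dichotomy for every fixed $k\ge2$. Up to a factor $\log d$, the optimal number of users is $d/\epsilon^2$ if $\kappa<\kappa_t^*$ and $d^2/\epsilon^2$ otherwise. At order $17k$, the constant $0.1$ can thus be replaced by any number below $0.9705\ldots$, and by nothing larger.

Related work, the privacy definitions and all proofs are in the Appendix.

## 2 Preliminaries

**Notations.** For $v\in\mathbb R^d$ and $T\subseteq[d]$, the vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf 1$ for the all-ones vector. Let $\mathbb B_k$ be the set of $k$-sparse vectors of norm at most one. For a vector $g$ and a matrix $M$, define
$$\|g\|_{(k)}=\max_{u\in\mathbb B_k}u^\top g,\qquad \|M\|_{(k),T}=\max\{u^\top Mv:\ u,v\in\mathbb B_k,\ \operatorname{supp}(v)\subseteq T\}.$$
Suppose that $u$ is $ak$-sparse, and that $v$ is $bk$-sparse and supported on $T$, for integers $a,b$. Splitting the vectors into $k$-sparse blocks gives
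$$|u^\top g|\le\sqrt a\,\|g\|_{(k)}\|u\|,\qquad |u^\top Mv|\le\sqrt{ab}\,\|M\|_{(k),T}\|u\|\|v\|. \tag{2}$$
The sub-Gaussian norm is $\|\zeta\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{\zeta^2/c^2}\le2\}$. Throughout, $0<\epsilon\le1$.

### 2.1 Problem Setting

Each of $n$ users holds an independent copy of $(x,y)$, where
$$y=\langle x,\theta^*\rangle+\zeta,\qquad \mathbb E[\zeta\mid x]=0,\qquad \theta^*\in\mathbb B_k.$$
The covariance $\Sigma=\mathbb E[xx^\top]$ is unknown. Fix an integer $t\ge2$, and let $s=tk\le d$.

**Assumption 1.** The matrix $\Sigma$ belongs to the set $\mathcal S_{s,\kappa}$ of positive semidefinite matrices $A$ such that
$$\|v\|^2\le v^\top Av\le\kappa\|v\|^2\quad\text{for all $s$-sparse }v.$$

**Assumption 2.** We have $\|\zeta\|_{\psi_2}\le\sigma$. For a fixed constant $L\ge1$, we have $\mathbb Ee^{\langle x,v\rangle}\le e^{L\kappa\|v\|^2}$ for all $s$-sparse $v$.

We denote the resulting class of distributions by $\mathcal P_{k,d}(t,\kappa,\sigma)$. A protocol may depend on the parameters of the class.

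**Remark 1.** After rescaling, Assumption 1 is the RIP [6] of order $s$ for $\Sigma^{1/2}$, with constant $(\kappa-1)/(\kappa+1)$. The threshold (1) corresponds to the RIP constant
$$\delta_t^*=\frac{1+q}{3-q}.$$
Both assumptions concern sparse directions only. Unlike those of [26], they allow all covariates to load on a common factor, so that $\|\Sigma\|$ grows with $d$. The lower bound uses this freedom. It holds already for $L=1$.

## 3 Analysis Above the Threshold

### 3.1 Lower Bound for Every $k\ge2$

In the hard instances, every covariate is a weak copy of the response plus a noise term:
$$x_j\ \propto\ \frac{\chi}{\sqrt s}+\xi_j,\qquad y\ \propto\ \chi .$$
Here $\chi$ is a uniform sign, independent of $\xi$. On a hidden set $S$ of size $k$, the terms $\xi_j$ sum to zero, so $y$ is an exact linear function of $x_S$. All pairs $(x_j,y)$ have the same law. The server therefore has to find $S$ from the dependence among the covariates.

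**Theorem 1.** *Let $t,k\ge2$. Suppose a fully interactive $\epsilon$-LDP protocol with $n$ users satisfies $\mathbb P(\|\hat\theta-\theta^*\|\le1/2)\ge2/3$ for every distribution in $\mathcal P_{k,d}(t,\kappa,0)$.*

*(i) If $\kappa>\kappa_t^*$ and $d\ge Ck$, where $C$ depends only on $t$ and $\kappa$, then*
$$n\ge \frac{d^2}{2048\,\epsilon^2}.$$

*(ii) If $\kappa\ge\kappa_t^*$ and $d\ge\max\{t,16\}k$, then $n\ge d^2/(4k^5\epsilon^2)$.*

**Remark 2.** The lower bounds of [24, 26] use the uniform design on the cube and hide the parameter in $\mathbb E[xy]$. Here $\mathbb E[xy]$ is the same for all instances.

We show that the expectation of any bounded function of one record has small variance over the choice of $S$. Taking the noise terms outside $S$ independent gives restricted condition number $\kappa_t^*$ and proves part (ii). For part (i) we also force these terms to sum to zero. This changes the restricted eigenvalues by $O(s/d)$. In return, harmonic analysis on a slice of the cube bounds the variance by $64/d^2$, with no dependence on $k$.

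**Remark 3.** The response can be rescaled, so the same bounds hold under the constraint $\|\theta^*\|_1\le1$ of [26], at accuracy $1/(2\sqrt k)$. They also hold for sparse prediction. By Assumption 1, a $(t-1)k$-sparse predictor with excess squared loss at most $1/4$ lies within $1/2$ of $\theta^*$.

### 3.2 Upper Bound for Every Condition Number

The exponent of $d$ in Theorem 1 is optimal, since the server can estimate the whole covariance matrix on sparse vectors. For $\alpha,\beta\in(0,1/2]$, put
$$\ell=\log\frac{2+\sigma}{\alpha},\qquad H=k\log\frac{ed}{k}+\log\frac{\ell}{\beta}.$$

**Theorem 2.** *For every $\kappa\ge1$, there is a sequentially interactive $\epsilon$-LDP protocol that achieves $\|\hat\theta-\theta^*\|\le\alpha$ with probability at least $1-\beta$ on $\mathcal P_{k,d}(t,\kappa,\sigma)$. It uses*
$$n\le C\,\frac{dH\ell}{\epsilon^2}\Big(d+\frac{\sigma^2}{\alpha^2}\Big)$$
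*users, where $C$ depends only on $\kappa$ and $L$.*

## 4 Analysis Below the Threshold

### 4.1 LDP Optimistic Support Search

With a nearly linear number of users, the server can afford to estimate only a few columns of $\Sigma$. It must choose them well, and convex relaxation does not reach the threshold. Cai and Zhang [5] showed that $\ell_1$ minimization recovers all $k$-sparse vectors when the RIP constant of order $tk$ is below $q$. They also showed that no larger constant works for all $k$. In terms of the condition number, their threshold is
$$\frac{1+q}{1-q}=\kappa_t^*-1 .$$

Our protocol searches over whole models. The server keeps a set $T$ of columns that it has estimated. It considers all pairs $(A,\theta)$ that fit the estimates and in which $A$ satisfies Assumption 1. Among them, it picks the pair whose predictor has the largest estimated covariance with the current residual.

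If this $\theta$ is almost supported on $T$, the known columns certify that it is accurate. Otherwise, the server adds the support of $\theta$ to $T$ and tries again. Algorithm 1 uses this rule to halve the error of a given estimate.

---

**Algorithm 1: LDP Optimistic Support Search**

**Input:** a $k$-sparse vector $w$, a radius $r\ge\|w-\theta^*\|$, a tolerance $\eta$, and an iteration limit $R$.

1. From fresh users, obtain $\hat b$ with $\|\hat b-\Sigma(\theta^*-w)\|_{(k)}\le\eta r$ (Lemma 11). Set $T_1=\operatorname{supp}(w)$.
2. For $i=1,\dots,R$:
   - From fresh users, obtain $\hat\Sigma_i$ with $\|\hat\Sigma_i-\Sigma\|_{(k),T_i}\le\eta$ (Lemma 11).
   - Let $(A_i,\theta_i)$ maximize $\langle\hat b,\theta\rangle$ over all $A\in\mathcal S_{s,\kappa}$ and all $k$-sparse $\theta$ such that
   $$\|\theta-w\|\le r,\qquad \|A(\theta-w)-\hat b\|_{(k)}\le\eta r,\qquad \|A-\hat\Sigma_i\|_{(k),T_i}\le\eta .$$
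   - Put $z_i=(\theta_i)_{T_i^c}$. If $\|z_i\|\le r/(8\kappa)$, **accept** and return $\theta_i$.
   - Otherwise, set $T_{i+1}=T_i\cup\operatorname{supp}(\theta_i)$.
3. If a feasible set is empty, or no candidate is accepted, return $w$.

---

The full protocol starts from $w=0$ and $r=1$. It calls Algorithm 1 a total of $\lceil\log_2(1/\alpha)\rceil$ times. After each call, it replaces $w$ by the output and $r$ by $r/2$.

**Theorem 3.** *Let $1\le\kappa<\kappa_t^*$. There are $\eta$ and $R$, depending only on $t$ and $\kappa$, for which the protocol above is sequentially interactive $\epsilon$-LDP and returns a $k$-sparse vector $\hat\theta$. On $\mathcal P_{k,d}(t,\kappa,\sigma)$, it achieves $\|\hat\theta-\theta^*\|\le\alpha$ with probability at least $1-\beta$. It uses at most $C\log(1/\alpha)$ rounds and*
$$n\le C\,\frac{dH\ell}{\epsilon^2}\Big(k+\frac{\sigma^2}{\alpha^2}\Big)$$
*users, where $C$ depends only on $t$, $\kappa$ and $L$.*

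**Remark 4.** The main step is to show that a constant number of iterations suffices, whatever $d$ and $k$ are. The residual of each candidate is nearly uncorrelated with all covariates examined before it. If many candidates are rejected, some $t$ of them therefore behave like disjoint false supports in the instance of Section 3.1. The last of these comes with a matrix $A_j$ under which it is the true parameter. That matrix must then contain an approximate copy of the hard instance, which is impossible for $\kappa<\kappa_t^*$.

For constant $\sigma$ and $\alpha=O(1/\sqrt k)$, the bound is $\tilde O(dk/(\epsilon^2\alpha^2))$. Up to logarithms, this is the lower bound that [26, Theorem 6] gives in that range for isotropic designs.

### 4.2 The Phase Transition

Let $n^*$ be the least number of users with which an $\epsilon$-LDP protocol achieves error $\alpha$ with probability $2/3$ on $\mathcal P_{k,d}(t,\kappa,\sigma)$.

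**Corollary 4.** *Fix $t,k\ge2$, $\kappa\ge1$, $\sigma\ge0$ and $\alpha\in(0,1/2]$. As $d\to\infty$, for both sequentially and fully interactive protocols,*
$$\begin{aligned}\Omega(d)&\le n^*\epsilon^2\le O(d\log d)&&\text{if }\kappa<\kappa_t^*,\\ \Omega(d^2)&\le n^*\epsilon^2\le O(d^2\log d)&&\text{if }\kappa\ge\kappa_t^*.\end{aligned}$$

**Remark 5.** By Theorems 1(i) and 3, the two sides of the threshold remain separated for all $2\le k=o(\sqrt{d/\log d})$. At constant accuracy, we do not determine the optimal power of $k$ on either side. The server in Algorithm 1 searches over all supports, and we do not know whether a polynomial-time server can reach $\kappa_t^*$.

# Appendix

| Source | Design | Upper bound | Lower bound |
|---|---|---|---|
| [26] | isotropic | $\tilde O(dk^2/\alpha^2)$ | $\Omega(dk/\alpha^2)$ for $\alpha=O(1/\sqrt k)$ |
| This paper | $\kappa<\kappa_t^*$ | $\tilde O(dk^2+dk/\alpha^2)$ | inherited from [26] |
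| This paper | $\kappa=\kappa_t^*$ | $\tilde O(d^2k+dk/\alpha^2)$ | $\Omega(d^2/k^5)$ |
| This paper | $\kappa>\kappa_t^*$ | $\tilde O(d^2k+dk/\alpha^2)$ | $\Omega(d^2)$ |

Table 1: Bounds on $n\epsilon^2$ for interactive LDP estimation with error $\alpha\le1/2$, constant noise level and $2\le k\le cd$.

## A Related Work

**Sparse linear regression in the local model.** Wang and Xu [24] introduced LDP iterative hard thresholding and proved lower bounds linear in $d$. Zhu et al. [26] corrected the upper bound and extended the lower bounds to general $k$. Later work treats several samples per user [21] and the shuffle model [25]. We know of no earlier superlinear lower bound in $d$ for interactive protocols at fixed sparsity and bounded restricted condition number.

**Restricted isometry thresholds.** The sharp constant for $\ell_1$ minimization is due to Cai and Zhang [5]. Davies and Gribonval [8] gave the matching example for $t=2$. Axiotis and Sviridenko [1] discuss designs whose decoy columns mislead greedy and thresholding methods. Lin, Mirrokni and Woodruff [20] study the corresponding barrier for polynomial-time algorithms. These results limit particular methods or running time, whereas our threshold is information-theoretic.

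**Hidden correlations.** Dagan and Shamir [7] proved quadratic memory and communication bounds for finding a weakly correlated pair of coordinates. This is the closest precedent for the case $k=2$ of Theorem 1. Planted sparse directions of low variance were used for computational lower bounds in regression in [3, 18].

**Techniques.** Bounding the variance of bounded queries is a standard method for statistical query and LDP lower bounds [2, 10, 17]. Lemma 8 combines it with the factorization of interactive transcripts [11, 16]. Lemma 10 is a discrete relative of the spherical sampling bound of Klartag and Regev [19]. Choosing the most optimistic consistent model is a familiar rule in reinforcement learning [14]. The new ingredients here are the extremal design and the proof, in Lemma 13, that it is extremal.

## B Local Differential Privacy

**Definition 1.** A *fully interactive* protocol builds a public transcript one message at a time. The transcript includes the server's randomness and its final output. The transcript so far determines who speaks next. That user computes a message from their own record, their own private randomness and the transcript.

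The protocol is *$\epsilon$-LDP* if changing one record changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. It is *sequentially interactive* if each user speaks at most once.

We use the standard rectangle property of such protocols [11, 16], for records in a finite set. Given records $v_1,\dots,v_n$, the transcript $\pi$ has a density
$$\prod_{i=1}^nf_i(\pi,v_i),\qquad\text{where } 0<f_i(\pi,v)\le e^\epsilon f_i(\pi,v')\ \text{ for all }v,v', \tag{3}$$
with respect to a measure that does not depend on the records. The product comes from grouping messages by speaker, and the inequality from privacy.

## C Private Randomizer

We use the $\ell_2$ randomizer of [10]. Its input is a vector $W\in\mathbb R^m$ with $\|W\|\le B$. Its output is $\epsilon$-differentially private and has mean $W$. The output lies on a sphere of radius $O(B\sqrt m/\epsilon)$, and its density with respect to the uniform distribution on that sphere is at most $2$.

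Each one-dimensional marginal of the output therefore has sub-Gaussian norm $O(B/\epsilon)$ [23, Theorem 3.4.6]. Hoeffding's inequality gives the following.

**Lemma 5.** *Let $W_1,\dots,W_N$ be i.i.d. with $\|W_i\|\le B$, and let $\bar W$ be the average of their independently randomized versions. For an absolute constant $C$, every unit vector $u$ and every $a>0$,*
$$\mathbb P\Big(|\langle\bar W-\mathbb EW_1,u\rangle|>\frac{CB}{\epsilon}\sqrt{a/N}\Big)\le2e^{-a}.$$

## D Supporting Lemmas

Let $\Omega_m$ be the set of vectors $X\in\{0,1\}^d$ with exactly $m$ ones, equipped with the uniform measure. We identify $\Omega_k$ with the $k$-subsets of $[d]$.

**Lemma 6** ([9, 13]). *Let $m\le d/2$. Under permutations of the coordinates, $L^2(\Omega_m)$ is an orthogonal sum $\mathcal H_0\oplus\dots\oplus\mathcal H_m$ of pairwise non-isomorphic irreducible representations. The isomorphism type of $\mathcal H_i$ does not depend on $m$, and $\dim\mathcal H_i=\binom di-\binom d{i-1}$. The space $\mathcal H_0$ consists of the constants, and $\mathcal H_i$ contains $\prod_{l=1}^i(X_{2l-1}-X_{2l})$.*

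**Lemma 7** ([15]). *A uniformly random permutation of a fixed vector is negatively associated. So is a concatenation of independent negatively associated vectors. If $\xi$ is negatively associated and all entries of $v$ have the same sign, then $\mathbb Ee^{\langle v,\xi\rangle}\le\prod_j\mathbb Ee^{v_j\xi_j}$.*

## E Omitted Proofs

### E.1 Omitted Proofs in Section 3.1

We first reduce the lower bound to a variance estimate.

**Lemma 8.** *Let $\{P_S\}$ be a finite family of distributions on a finite set, with parameters $\theta_S$, and let $S$ be uniform. Suppose that*

- *$\operatorname{Var}_S(\mathbb E_{P_S}f)\le V$ whenever $|f|\le1$, and*
- *every fixed vector is within $1/2$ of $\theta_S$ for at most a $1/8$ fraction of the indices $S$.*

*If an $\epsilon$-LDP protocol has error at most $1/2$ with probability at least $2/3$ under every $P_S$, then $n\ge1/(8\epsilon^2V)$.*

*Proof.* Put $\bar P=\mathbb E_SP_S$. Let $M_S$ and $\bar M$ be the laws of the transcript when the records are i.i.d. from $P_S$ and from $\bar P$. By (3),
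$$\frac{dM_S}{d\bar M}(\pi)=\prod_{i=1}^n\big(1+\delta_i(\pi,S)\big),\qquad \delta_i(\pi,S)=\mathbb E_{P_S}\Big[\frac{f_i(\pi,\cdot)}{\mathbb E_{\bar P}f_i(\pi,\cdot)}-1\Big].$$
Fix $\pi$. The function in brackets takes values in $[e^{-\epsilon}-1,e^\epsilon-1]\subseteq[-2\epsilon,2\epsilon]$, and has mean zero under $\bar P$. Hence $\mathbb E_S\delta_i=0$ and $\mathbb E_S\delta_i^2\le4\epsilon^2V$.

For $\delta\ge e^{-1}-1$ we have $-\log(1+\delta)\le-\delta+\delta^2$. Since $\bar M$ does not depend on $S$,
$$\mathbb E_S\,\mathrm{KL}(\bar M\,\|\,M_S)=\mathbb E_{\pi\sim\bar M}\sum_i\mathbb E_S\big[-\log(1+\delta_i(\pi,S))\big]\le4n\epsilon^2V.$$
By the inequalities of Pinsker and Jensen, $\mathbb E_S\mathrm{TV}(\bar M,M_S)\le\sqrt{2n\epsilon^2V}$. Under $\bar M$, the success probability averaged over $S$ is at most $1/8$. Therefore $\sqrt{2n\epsilon^2V}\ge2/3-1/8>1/2$. ∎

**The hard instances.** Let $k_0=\lfloor k/2\rfloor$ and $p=k_0/k\in[1/3,1/2]$. We use two base measures $Q$ on $\{0,1\}^d$.

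- In the *product family*, $Q$ has i.i.d. Bernoulli$(p)$ coordinates. Put $\Delta=0$.
- In the *slice family*, $k$ divides $d$ and $Q$ is uniform on $\Omega_{pd}$. Put $\Delta=s/(d-k-1)$.

Assume that $d\ge\max\{t,16\}k$ and that $\lambda:=1-q-\Delta$ is positive. For $S\in\Omega_k$, let $Q_S$ be $Q$ conditioned on $\sum_{j\in S}X_j=k_0$. Draw $X\sim Q_S$ and an independent uniform sign $\chi$, and set
$$\xi_j=\frac{X_j-p}{\sqrt{p(1-p)}},\qquad x=\frac1{\sqrt\lambda}\Big(\xi+\frac{\chi}{\sqrt s}\mathbf 1\Big),\qquad y=\frac{\chi}{\sqrt{t\lambda}},\qquad\theta_S=\frac{\mathbf 1_S}{\sqrt k}. \tag{4}$$
Let $P_S$ be the law of $(x,y)$. Since $\sum_{j\in S}\xi_j=0$, we have $y=\langle x,\theta_S\rangle$.

Under $Q_S$, the blocks $X_S$ and $X_{S^c}$ are independent, and every $X_j$ has mean $p$. So each $\xi_j$ has mean zero and variance one. Two distinct coordinates of $\xi$ in $S$ have covariance $-1/(k-1)$. Two distinct coordinates outside $S$ have covariance $0$ in the product family and $-1/(d-k-1)$ in the slice family.

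**Lemma 9.** *If $\kappa\ge(2+\Delta)/(1-q-\Delta)$, then $P_S\in\mathcal P_{k,d}(t,\kappa,0)$ with $L=1$.*

*Proof.* Consider the product family first. Fix $U\subseteq[d]$ of size $s$, and let $j=|U\cap S|$. We show that the principal submatrix of $\lambda\Sigma$ on $U$ has all its eigenvalues in $[1-q,2]$.

If $j\le1$, the submatrix is $I+\mathbf 1\mathbf 1^\top/s$, with eigenvalues $1$ and $2$. Now let $j\ge2$. Vectors on $U\cap S$ with zero sum have eigenvalue $k/(k-1)\in(1,2]$. Vectors on $U\setminus S$ with zero sum have eigenvalue $1$. On the span of the normalized indicators of these two sets, the matrix is
$$M=\begin{pmatrix}b&0\\0&1\end{pmatrix}+\begin{pmatrix}\sqrt a\\\sqrt{1-a}\end{pmatrix}\begin{pmatrix}\sqrt a\\\sqrt{1-a}\end{pmatrix}^{\!\top},\qquad a=\frac js\le\frac12,\quad b=\frac{k-j}{k-1}\in[0,1].$$
Both summands have norm $1$, so $\|M\|\le2$.

Put $\lambda_0=1-q<1/2$, which satisfies $\lambda_0^2-2\lambda_0=-1/t$. Since $\operatorname{tr}M=2+b$ and $\det M=a+2b-ab$,
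$$\det(M-\lambda_0I)=a-\frac1t+b(2-a-\lambda_0)\ \ge\ -\frac{k-j}{s}+\frac{k-j}{k-1}\ \ge\ 0 .$$
The trace of $M-\lambda_0I$ is positive, so $M\succeq\lambda_0I$.

In the slice family, the submatrix changes by at most $s/(d-k-1)=\Delta$ in spectral norm. In both families the eigenvalues therefore lie in $[\lambda,2+\Delta]$. Dividing by $\lambda$ gives Assumption 1.

Each $\xi_j$ ranges over an interval of squared length at most $9/2$. Hoeffding's lemma gives $\mathbb Ee^{c\xi_j}\le e^{9c^2/16}$. Split $v$ into its positive and negative parts, and apply Cauchy–Schwarz and Lemma 7. This yields $\mathbb Ee^{\langle v,\xi\rangle}\le e^{9\|v\|^2/8}$.

If $v$ is $s$-sparse, the term with $\chi$ contributes a factor of at most $e^{\langle v,\mathbf 1\rangle^2/(2s)}\le e^{\|v\|^2/2}$. Since $\kappa\ge2/\lambda$,
$$\mathbb Ee^{\langle x,v\rangle}\le e^{13\|v\|^2/(8\lambda)}\le e^{\kappa\|v\|^2}.\qquad∎$$

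**Lemma 10.** *For every $f:\{0,1\}^d\to[-1,1]$,*
$$\operatorname{Var}_S(\mathbb E_{Q_S}f)\le\begin{cases}k^5/(2d^2)&\text{in the product family,}\\64/d^2&\text{in the slice family.}\end{cases}$$

*Proof.* Let $p_0=Q(\sum_{j\in S}X_j=k_0)$. Under $Q$, this sum is binomial or hypergeometric, with a mode at $\lfloor(k+1)p\rfloor$ or $\lfloor(k+1)(pd+1)/(d+2)\rfloor$ respectively. Both numbers equal $k_0$, so $p_0\ge1/(k+1)$. The density $\Lambda_S=dQ_S/dQ$ therefore satisfies
$$\mathbb E_Q\Lambda_S^2=1/p_0\le k+1. \tag{5}$$

*Product family.* Each $X_j$ has the same law under $Q_S$ and $Q$, so $\mathbb E_Q[\Lambda_S\mid X_j]=1$. By conditional independence, $\Lambda_S-1$ and $\Lambda_{S'}-1$ are orthogonal in $L^2(Q)$ whenever $|S\cap S'|\le1$. In all other cases, (5) bounds their inner product by $k$ in absolute value.

For fixed $S$, the fraction of sets $S'$ with $|S\cap S'|\ge2$ is at most $\binom k2k^2/d^2\le k^4/(2d^2)$. The norm of a Gram matrix is at most its largest absolute row sum. Hence
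$$\mathbb E_S\big(\mathbb E_{Q_S}f-\mathbb E_Qf\big)^2=\mathbb E_S\langle f,\Lambda_S-1\rangle^2\le\frac{k^5}{2d^2}.$$

*Slice family.* Let $m=pd$. Define $\mathcal K:L^2(\Omega_m)\to L^2(\Omega_k)$ by $\mathcal Kf(S)=\mathbb E_{Q_S}f$. This operator commutes with permutations. By Lemma 6 and Schur's lemma, it maps $\mathcal H_i$ into $\mathcal H_i$ for $i\le k$, and vanishes on $\mathcal H_i$ for $i>k$. Also, $\mathcal K^*\mathcal K$ acts on $\mathcal H_i$ as a scalar $\mu_i\ge0$. Thus $\operatorname{Var}(\mathcal Kf)\le\max_{1\le i\le k}\mu_i$, and it remains to bound these scalars.

For $i=1$, we have $\mathcal K(\xi_1-\xi_2)=0$. So $\mu_1=0$.

For $i=2$, take $\phi=(\xi_1-\xi_2)(\xi_3-\xi_4)$. By symmetry, $\mathcal K\phi(S)=0$ unless $S$ contains exactly one element of each of $\{1,2\}$ and $\{3,4\}$. That event has probability at most $4k^2/d^2$. On it,
$$|\mathcal K\phi(S)|=\frac1{k-1}+\frac1{d-k-1}\le\frac4k .$$
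Hence $\mathbb E_S(\mathcal K\phi)^2\le64/d^2$. On the other hand,
$$\mathbb E_Q\phi^2=\frac{4\,m(m-1)(d-m)(d-m-1)}{p^2(1-p)^2\,d(d-1)(d-2)(d-3)}\ge4\Big(1-\frac1m\Big)\Big(1-\frac1{d-m}\Big)\ge1 .$$
So $\mu_2\le64/d^2$.

For $3\le i\le k$, we use the trace. The kernel of $\mathcal K$ is $\Lambda_S(X)$, so (5) gives
$$\sum_i\mu_i\dim\mathcal H_i=\mathbb E_S\mathbb E_Q\Lambda_S^2\le k+1.$$
As $i\le d/4$, we have $\dim\mathcal H_i=\binom di\frac{d-2i+1}{d-i+1}\ge\frac23\binom d3$. Therefore
$$\mu_i\le\frac{9(k+1)}{d(d-1)(d-2)}\le\frac{64}{d^2}.\qquad∎$$

**Proof of Theorem 1.** The map $(X,\chi)\mapsto(x,y)$ in (4) does not depend on $S$. Averaging over $\chi$ shows that the bounds of Lemma 10 also hold for functions of $(x,y)$ bounded by one.

Suppose a vector is within $1/2$ of both $\theta_S$ and $\theta_{S_0}$. Then $2-2|S\cap S_0|/k\le1$, that is, $|S\cap S_0|\ge k/2$. For fixed $S_0$, Markov's inequality bounds the fraction of such $S$ by $2k/d\le1/8$. So Lemma 8 applies to both families.

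For (ii), use the product family. It lies in the class when $\kappa\ge2/(1-q)$, and $V=k^5/(2d^2)$.

For (i), use the slice family on the first $d'=k\lfloor d/k\rfloor\ge d/2$ coordinates. Fill the other coordinates of $\sqrt\lambda\,x$ with independent uniform signs. This adds an identity block to $\lambda\Sigma$ and leaves the bounds of Lemmas 9 and 10 valid, with $d'$ in place of $d$. If $d/k$ is large enough in terms of $t$ and $\kappa$, then $\lambda>0$ and $(2+\Delta)/(1-q-\Delta)\le\kappa$. Lemma 8 now gives $n\ge d'^2/(512\epsilon^2)\ge d^2/(2048\epsilon^2)$. ∎

### E.2 Omitted Proofs in Sections 3.2 and 4

We begin with the two private estimates used by Algorithm 1.

**Lemma 11.** *Let $\eta,\beta'\in(0,1/2]$ and $H'=k\log(ed/k)+\log(1/\beta')$. Each estimate below can be obtained in one $\epsilon$-LDP round, with failure probability at most $\beta'$. The constant $C$ depends only on $\kappa$, $L$ and $\eta$.*

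*(a) For a given $T\subseteq[d]$, a matrix $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{(k),T}\le\eta$, from $Cd|T|H'/\epsilon^2$ users.*

*(b) For a given $k$-sparse $w$ with $\|w-\theta^*\|\le r$, a vector $\hat b$ with $\|\hat b-\Sigma(\theta^*-w)\|_{(k)}\le\eta r$, from*
$$C\,\frac{dH'}{\epsilon^2}\Big(1+\frac{\sigma^2}{r^2}\log\big(2+\tfrac\sigma r\big)\Big)\ \text{ users.}$$

*Proof.* Assumption 2 gives $\|\langle x,v\rangle\|_{L^4}\le K\|v\|$ for $s$-sparse $v$, with $K=\sqrt{8L\kappa}$. Let $M$ be a large constant, and let $G=\{\|x\|^2\le Md\}$. By Markov's inequality, $\mathbb P(G^c)\le\kappa/M$.

(a) We may assume that $T$ is nonempty. Each user randomizes the matrix
$$W=x\,x_T^\top\,\mathbb I\big[G\cap\{\|x_T\|^2\le M|T|\}\big],$$
whose Frobenius norm is at most $B=M\sqrt{d|T|}$. By Hölder's inequality, $\|\mathbb EW-\Sigma\|_{(k),T}\le K^2\sqrt{2\kappa/M}$. This is at most $\eta/2$ for large $M$.

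(b) Let $\tau=\sigma\sqrt{2\log(2+M\sigma/r)}$, and let $\psi$ clip a number to $[-Mr-\tau,Mr+\tau]$. Each user randomizes
$$W=x\,\mathbb I[G]\,\psi(y-\langle x,w\rangle),$$
whose norm is at most $B=\sqrt{Md}\,(Mr+\tau)$. Put $D=\langle x,\theta^*-w\rangle$. Then $\mathbb E[x\,\mathbb I[G]\zeta]=0$, and
$$|\psi(D+\zeta)-D-\zeta|\le(|D|-Mr)_++(|\zeta|-\tau)_+ .$$
The first term on the right has $L^2$ norm at most $\|D^2\|_{L^2}/(Mr)\le K^2r/M$. The second vanishes if $\sigma=0$. Otherwise, integrating the tail bound $\mathbb P(|\zeta|>a)\le2e^{-a^2/\sigma^2}$ bounds its $L^2$ norm by $\sqrt2\sigma e^{-\tau^2/(2\sigma^2)}\le\sqrt2r/M$. Consequently,
$$\|\mathbb EW-\Sigma(\theta^*-w)\|_{(k)}\le K^2r\sqrt{\kappa/M}+K(K^2+\sqrt2)\,r/M,$$
which is at most $\eta r/2$ for large $M$.

In both parts, the server averages the messages of $N$ users. Take a $1/4$-net of size at most $9^k$ on the unit sphere of each relevant support. The norms $\|\cdot\|_{(k)}$ and $\|\cdot\|_{(k),T}$ are at most twice the corresponding maxima over these nets. Apply Lemma 5 to each net vector $u$ in (b), and to each unit matrix $uv^\top$ in (a). A union bound shows that the sampling error is $O(B\sqrt{H'/N}/\epsilon)$ with probability at least $1-\beta'$. For the stated numbers of users, this is at most $\eta/2$ in (a) and $\eta r/2$ in (b). ∎

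**The deterministic analysis.** For the next two lemmas, assume that the estimates in Algorithm 1 meet their stated bounds. Then $(\Sigma,\theta^*)$ is feasible in every iteration. The feasible set is compact, so a maximizer exists. Dividing all vectors by $r$, we may take $r=1$. Write
$$[u,v]=u^\top\Sigma v,\qquad h_i=\theta_i-\theta^*,\qquad E_i=\Sigma-A_i .$$
Since $\operatorname{supp}(w)\subseteq T_i$, we have $\theta_i-w=z_i+(\theta_i-w)_{T_i}$. Also $\|z_i\|\le1$ and $\|h_i\|\le2$. Next,
$$\Sigma h_i-E_iz_i=\big(A_i(\theta_i-w)-\Sigma(\theta^*-w)\big)+E_i(\theta_i-w)_{T_i}.$$
Feasibility and (2) therefore give
$$\|E_i\|_{(k),T_i}\le2\eta,\qquad\|\Sigma h_i-E_iz_i\|_{(k)}\le(2+2\sqrt2)\eta\le5\eta. \tag{6}$$

**Lemma 12.** *Let $\eta\le1/32$. For every $\kappa\ge1$, an accepted candidate satisfies $\|h_i\|\le1/2$. This also holds if $T_1$ is any superset of $\operatorname{supp}(w)$.*

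*Proof.* Both $\Sigma$ and $A_i$ belong to $\mathcal S_{s,\kappa}$. Applying Cauchy–Schwarz to each gives $|h_i^\top E_iz_i|\le2\kappa\|h_i\|\|z_i\|$. The vector $h_i$ is $2k$-sparse, so (2) and (6) yield
$$\|h_i\|^2\le[h_i,h_i]\le(2\kappa\|z_i\|+8\eta)\|h_i\|\le\tfrac12\|h_i\|.\qquad∎$$

**Lemma 13.** *Let $\kappa<\kappa_t^*$. There are $\eta\le1/32$ and $R$, depending only on $t$ and $\kappa$, such that one of the first $R$ candidates is accepted.*

*Proof.* Let $\gamma>0$ be small, and set $\eta=\gamma^3$. In this proof, the constants in $O(\cdot)$ depend only on $t$; note that $\kappa<4t$.

Suppose that $R$ candidates are rejected. Then $\|z_i\|>1/(8\kappa)$ for all $i\le R$. The sets $Z_i=\operatorname{supp}(z_i)$ are disjoint from each other and from $\operatorname{supp}(w)$.

*Step 1: inner products between candidates.* Define
$$\omega_j=z_j^\top E_jz_j,\qquad g_j=[\theta^*-w,h_j].$$
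Both are $O(1)$. By (6), $[z_j,h_j]=\omega_j+O(\eta)$.

Let $u$ be $2k$-sparse, supported on $T_j$, and of norm at most one. By (2), (6) and the symmetry of $E_j$,
$$[u,h_j]=z_j^\top E_ju+O(\eta)=O(\eta).$$
This applies to $u=(\theta_j-w)_{T_j}$. For $i<j$, it also applies to $u=z_i$ and $u=\theta_i-w$. Since $h_i=(\theta_i-w)-(\theta^*-w)$, we obtain
$$[h_j,h_j]=\omega_j-g_j+O(\eta),\qquad [h_i,h_j]=-g_j+O(\eta),\qquad[z_i,h_j]=O(\eta)\qquad(i<j). \tag{7}$$

The true pair is feasible and $\theta_j$ is a maximizer, so $\langle\hat b,h_j\rangle\ge0$. By the accuracy of $\hat b$, this gives $g_j\ge-O(\eta)$. Hence we have the one-sided bound
$$[h_i,h_j]\le O(\eta)\qquad(i\ne j). \tag{8}$$

*Step 2: each candidate interacts with few earlier ones.* Say that an index $i<j$ *conflicts* with $j$ if
$$\|(\theta_j)_{Z_i}\|>\gamma\qquad\text{or}\qquad|[z_j,h_i]|>\gamma .$$
We claim that only $O(\gamma^{-2})$ indices conflict with a given $j$.

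For the first condition, this follows from $\sum_i\|(\theta_j)_{Z_i}\|^2\le\|\theta_j-w\|^2\le1$. For the second, let $J$ be a set of $m$ indices $i$ for which the numbers $[z_j,h_i]$ have the same sign and exceed $\gamma$ in absolute value. Cauchy–Schwarz for the positive semidefinite form $[\cdot,\cdot]$, followed by (8), gives
$$m^2\gamma^2\le[z_j,z_j]\sum_{i,i'\in J}[h_i,h_{i'}]\le\kappa\big(4\kappa m+O(\eta)m^2\big).$$
Since $\eta=\gamma^3$, this forces $m=O(\gamma^{-2})$ when $\gamma$ is small. The claim follows.

*Step 3: selecting $t$ similar candidates.* The triples $(\|z_i\|,\omega_i,g_i)$ lie in a bounded box. Cover it with $O(\gamma^{-3})$ cubes of side $\gamma$. Take $R=\lceil C\gamma^{-5}\rceil$ with $C=C(t)$ large, and keep the indices in the most populated cube.

Repeatedly select the largest remaining index and discard those that conflict with it. By Step 2, we can select a set $I$ of $t$ indices with no conflicts. Put
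$$j=\max I,\qquad\rho=\|z_j\|,\qquad\omega=\omega_j,\qquad g=g_j.$$
By Step 1 and the absence of conflicts, all $l,l'\in I$ satisfy $\|z_l\|=\rho+O(\gamma)$ and
$$[h_l,h_{l'}]=\omega\,\mathbb I[l=l']-g+O(\gamma),\qquad[z_l,h_{l'}]=\omega\,\mathbb I[l=l']+O(\gamma). \tag{9}$$

*Step 4: a sparse vector on which $A_j$ is small.* Let $c_j=1$, and let $c_l=-1/(t-1)$ for $l\in I\setminus\{j\}$. Then $\sum_lc_l=0$ and $\sum_lc_l^2=1/q^2$. Define
$$\bar z=\sum_{l\in I}z_l,\qquad\bar h=\sum_{l\in I}c_lh_l=\sum_{l\in I}c_l\theta_l,\qquad v=(1-q)\bar z+q\bar h .$$
All three vectors are supported on $\bigcup_{l\in I}\operatorname{supp}(\theta_l)$, so they are $s$-sparse. By (9) and Assumption 1,
$$[\bar h,\bar h]=\omega/q^2+O(\gamma),\qquad[\bar z,\bar h]=O(\gamma),\qquad[\bar z,\bar z]\le\kappa t\rho^2+O(\gamma).$$
Hence $[v,v]\le(1-q)^2\kappa t\rho^2+\omega+O(\gamma)$.

Outside $T_j$, the vector $v$ equals $(1-q)z_j+qz_j=z_j$. So $v-z_j$ is $s$-sparse, is supported on $T_j$, and has norm $O(1)$. By (2) and (6), $v^\top E_jv=\omega+O(\eta)$. Subtracting this from $[v,v]$, and using $t=1/(1-q^2)$, we get
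$$v^\top A_jv\le\frac{1-q}{1+q}\,\kappa\rho^2+O(\gamma). \tag{10}$$

*Step 5: the norm of $v$.* Fix $l\in I$. For $l'<l$, the vector $\theta_{l'}$ vanishes on $Z_l$. For $l'>l$ in $I$, its restriction to $Z_l$ has norm at most $\gamma$. Therefore
$$\|v_{Z_l}-(1-q+qc_l)z_l\|=O(\gamma).$$
Since $t-1=q^2/(1-q^2)$, the coefficient $1-q+qc_l$ equals $1$ for $l=j$ and $-(1-q)/q$ otherwise. Summing over the disjoint sets $Z_l$ gives
$$\|v\|^2\ge\Big(1+(t-1)\frac{(1-q)^2}{q^2}\Big)\rho^2-O(\gamma)=\frac{2}{1+q}\,\rho^2-O(\gamma). \tag{11}$$

Finally, $A_j\in\mathcal S_{s,\kappa}$, so $\|v\|^2\le v^\top A_jv$. Combining (10) and (11) with $\rho>1/(8\kappa)$ yields
$$\kappa\ge\frac2{1-q}-O(\gamma)=\kappa_t^*-O(\gamma).$$
This is a contradiction once $\gamma$ is a sufficiently small multiple of $\kappa_t^*-\kappa$. ∎

**Proof of Theorem 3.** Each user sends one message, through the randomizer of Appendix C. The norm bound on its input holds for every record. So the protocol is sequentially interactive $\epsilon$-LDP.

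Take $\eta$ and $R$ from Lemma 13, and let $m=\lceil\log_2(1/\alpha)\rceil$. The protocol uses at most $m(R+1)$ estimates, with one round for each. Apply Lemma 11 to each estimate, conditionally on the past, with $\beta'=\beta/(m(R+1))$. Then $H'=O(H)$.

As long as all estimates are accurate, Lemmas 12 and 13 show that each call returns a $k$-sparse vector within $r/2$ of $\theta^*$. This maintains the requirement $\|w-\theta^*\|\le r$. By a union bound, the final error is at most $2^{-m}\le\alpha$ with probability at least $1-\beta$.

We always have $|T_i|\le Rk$, so the column estimates use $O(mdkH/\epsilon^2)$ users in total. The radii decrease geometrically and all exceed $\alpha$. The estimates $\hat b$ therefore use $O\big(dH(m+\ell\sigma^2/\alpha^2)/\epsilon^2\big)$ users in total. Since $m=O(\ell)$, the bound follows. ∎

**Proof of Theorem 2.** Run the same protocol with $T_1=[d]$, $R=1$ and $\eta=1/32$. Then $z_1=0$, so the first candidate is accepted and Lemma 12 applies. The count of users is as above, with $|T_1|=d$. ∎

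**Proof of Corollary 4.** The upper bounds are Theorems 2 and 3, and the quadratic lower bound is Theorem 1(ii).

The linear lower bound is standard, and also follows from Lemma 8. Let $x$ be uniform on $\{\pm1\}^d$, and let $y=x_j$ for a uniform index $j$. The law of $(x,y)$ has density $1+yx_j$ with respect to the uniform measure on $\{\pm1\}^{d+1}$. The functions $yx_j$ are orthonormal, so Bessel's inequality gives $V\le1/d$. No vector is within $1/2$ of two standard basis vectors. Hence $n^*\ge d/(8\epsilon^2)$ for $d\ge8$. ∎
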